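# Slow Query Points Need Random Rounds: Tight Rates for SLowcal-SGD in Heterogeneous Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ machines that minimize a convex objective on heterogeneous data by taking local steps and averaging their states in $R$ communication rounds. SLowcal-SGD (Dahan and Levy, 2024) was proposed as the first method of this kind to beat Minibatch-SGD. We show that its published guarantee is false. For every learning rate and every deterministic communication schedule, its worst-case error is $\tilde\Omega(1/R)$, even with exact gradients. We then show that the method does beat Minibatch-SGD when its communication times are suitably randomized. With the same updates, it attains $\tilde O(R^{-4/3}+(KR)^{-1}+(MKR)^{-1/2})$ on smooth convex losses, where $K$ bounds the number of local steps per round. No schedule improves this rate by more than logarithmic factors.

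## 1 Introduction

In federated learning, machines with different data distributions train one model, and communication is the scarce resource. Minibatch-SGD (Dekel et al., 2012) spends all $K$ gradients of a round at one point and makes one update. Local-SGD (McMahan et al., 2017) updates after every gradient and asks the server only to average. On heterogeneous data the local models drift apart, and the error of Local-SGD decays as $R^{-2/3}$, against $R^{-1}$ for Minibatch-SGD (Glasgow et al., 2022; Patel et al., 2024).

Can local steps with plain averaging beat Minibatch-SGD when heterogeneity is not small? Dahan and Levy (2024) gave a positive answer with SLowcal-SGD, in which each machine queries gradients at a slowly moving average of its iterates. Their proof, however, loses a factor of $K$ (Appendix A). We determine the true rate of the method, and find that it depends on when the machines communicate.

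* **Deterministic schedules fail (Theorem 2).** A convex objective can resonate with any fixed sequence of averaging times and hold the error at $\tilde\Omega(1/R)$. The published theorem therefore cannot be repaired by a better proof or a different learning rate.
* **A balanced random schedule succeeds (Theorem 1).** Drawing the averaging times in advance from an explicit distribution reduces this term to $\tilde O(R^{-4/3})$.
* **The exponent $4/3$ is optimal (Theorem 3)** over all schedules and learning rates.

As far as we know, Theorem 1 is the first valid proof that local steps with plain averaging beat Minibatch-SGD on convex problems with heterogeneity of constant order. We also know of no earlier polynomial separation between deterministic and random communication schedules for a local method.

**Table 1.** Rates for smooth convex losses with $L=B=G_*=\sigma=1$ (see Section 2), up to logarithms. Every rate has an additional term $1/\sqrt{MKR}$. $R_{\min}$ is the number of rounds after which that term dominates, giving a linear speedup.

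| Method | Rate | $R_{\min}$ |
|---|---|---|
| Minibatch-SGD (Dekel et al., 2012) | $1/R$ | $MK$ |
| Accelerated Minibatch-SGD (Lan, 2012) | $1/R^2$ | $(MK)^{1/3}$ |
| Local-SGD (Koloskova et al., 2020) | $1/R^{2/3}$ | $(MK)^3$ |
| SCAFFOLD (Karimireddy et al., 2020) | $1/R$ | $MK$ |
| SLowcal-SGD, published bound (refuted here) | $1/(K^{1/4}R)+1/R^2$ | $MK^{1/2}$ |
| **SLowcal-SGD, best deterministic schedule (this paper, tight)** | $1/R$ | $MK$ |
| **SLowcal-SGD, best random schedule (this paper, tight)** | $1/R^{4/3}+1/(KR)$ | $(MK)^{3/5}+M/K$ |

Accelerated Minibatch-SGD remains faster. Under our heterogeneity assumption it is min-max optimal among distributed zero-respecting algorithms (Patel et al., 2024).

**Related Work.** Local-SGD can beat Minibatch-SGD when heterogeneity is small (Woodworth et al., 2020; Patel et al., 2024, 2026). In the homogeneous case, faster local methods use local acceleration (Yuan and Ma, 2020), server acceleration (Khaled et al., 2025) or variance reduction (Dahan et al., 2026). Yu et al. (2019) analyzed averaging of momentum buffers for non-convex objectives. ProxSkip (Mishchenko et al., 2022) communicates at random times, but relies on control variates to remove the drift.

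Slow query points are due to Cutkosky (2019) and Kavis et al. (2019), and are a form of heavy-ball momentum. On a single machine, heavy-ball can cycle on non-quadratic functions (Lessard et al., 2016; Goujaud et al., 2025). Ma and Zhang (2026) prove a lower bound for its deterministic parameter schedules, and He and Zhang (2026) study randomized ones. In our setting the parameters stay deterministic, and the instability is caused by averaging.

We borrow several ideas. Our hard instance prescribes a rotating orbit, as in Goujaud et al. (2025), and realizes it by the interpolation theorem of Taylor et al. (2017). Bands of frequencies also appear in the heavy-ball constructions of Pasechnyuk-Vilensky and Takáč (2026). Our upper bound compares the drift with the drift generated at the optimum, in the spirit of Mishchenko et al. (2020). It also conditions on the distant past, as is usual for dependent samples (Duchi et al., 2012).

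## 2 Setting: Parallel Stochastic Optimization

The objective is $f=\frac1M\sum_{i=1}^M f_i$, where $f_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x;z)$. At each step, machine $i$ draws a fresh sample from $\mathcal D_i$ and computes one gradient. All samples are independent.

**Schedules.** A *$(K,R)$-schedule* divides the steps $0,\dots,T-1$ into at most $R$ consecutive *rounds*, each of at most $K$ steps. The horizon $T$ is deterministic and satisfies $T\ge KR/8$, so a constant fraction of the gradient budget is used. The usual *periodic* schedule has $R$ rounds of exactly $K$ steps. The *age* $k_t$ of step $t$ is the number of earlier steps in its round.

A random schedule is independent of the samples. The problem instance may depend on its distribution, but not on its realization.

**Assumptions.** Each $f_i$ is convex and $L$-smooth. The objective has a minimizer $w^*$ with
$$\|x_0-w^*\|\le B,\qquad \frac1M\sum_i\|\nabla f_i(w^*)\|^2\le G_*^2 .$$
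The noise $\xi_i(x;z)=\nabla f_i(x;z)-\nabla f_i(x)$ has mean zero and $\mathbb E\|\xi_i(x;z)\|^2\le\sigma^2$.

Let $h_i(x)=f_i(x)-f_i(w^*)-\langle\nabla f_i(w^*),x-w^*\rangle$. We fix $\varsigma\in[0,2\sigma]$ such that, for all $i$ and $x$,
$$\mathbb E\|\xi_i(x;z)-\xi_i(w^*;z)\|^2\le\varsigma^2+2Lh_i(x).\tag{1}$$
This adds no restriction, since $\varsigma=2\sigma$ always works. If the losses $f_i(\cdot;z)$ are convex and $L$-smooth, as in logistic regression, co-coercivity gives (1) with $\varsigma=0$.

**Notation:** $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. For a random vector, $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. We write $\Delta_T=f(x_T)-f(w^*)$ and $\bar G=G_*+\sigma/\sqrt K$.

## 3 Our Approach

Section 3.1 collects identities for the single-machine method. Section 3.2 describes the schedule and states the results.

### 3.1 Anytime GD

We use the weights of Dahan and Levy (2024), $\alpha_t=t+1$, and put $A_t=\sum_{s\le t}\alpha_s$. Given a learning rate $\eta>0$, a start $w_0=x_0$, and gradients $g_t$ queried at $x_t$, the updates are
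$$w_{t+1}=w_t-\eta\alpha_tg_t,\qquad A_{t+1}x_{t+1}=A_tx_t+\alpha_{t+1}w_{t+1}.\tag{2}$$
Unrolling from a time $m\le t$ gives
$$x_t=w_m+\frac{A_m}{A_t}(x_m-w_m)-\eta\sum_{s=m}^{t-1}c_{t,s}g_s,\qquad c_{t,s}=(t-s)\,\frac{s+1}{t+1}\,\frac{t+s+3}{t+2}.\tag{3}$$
For $0\le s<t$ and $k=t-s$, direct calculation shows
$$\frac{k\alpha_s}{\alpha_t}\le c_{t,s}\le\frac{2k\alpha_s}{\alpha_t},\qquad |c_{t,s}-2k|\le\frac{4k^2}{\alpha_t},\qquad \frac{k^2}6\le\sum_{r=s}^{t-1}c_{t,r}\le2k^2.\tag{4}$$
Eliminating $w$ gives the equivalent momentum form, in which $x_{-1}$ cancels at $t=0$:
$$x_{t+1}-2x_t+x_{t-1}+\frac{2(x_{t+1}-x_t)+(x_t-x_{t-1})}{t+1}=-2\eta g_t.\tag{5}$$
Finally, every differentiable convex $\Phi$ and every point $u$ satisfy the anytime inequality (Cutkosky, 2019, Theorem 1):
$$A_t\big(\Phi(x_t)-\Phi(u)\big)\le\sum_{s=0}^t\alpha_s\langle\nabla\Phi(x_s),w_s-u\rangle.\tag{6}$$

### 3.2 SLowcal-SGD with a Balanced Schedule

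> **Algorithm 1: SLowcal-SGD on a given schedule**
>
> Set $w_0^i=x_0^i=x_0$ on every machine. For $t=0,\dots,T-1$:
> 1. Machine $i$ computes $g_t^i=\nabla f_i(x_t^i;z_t^i)$ and applies (2) to its own pair $(w^i_t,x^i_t)$.
> 2. If step $t$ ends a round, all pairs $(w^i_{t+1},x^i_{t+1})$ are replaced by their average.
>
> Output the common point $x_T$.

On the periodic schedule, this is exactly the method of Dahan and Levy (2024). We change only the schedule.

Let $K'$ be the largest power of two that is at most $K$. Let $N$ be the smallest power of two that is at least $\log_2(2K)$, and put $P=NK'$. The *balanced schedule* is built as follows.

**(i) Families.** For each $j\in\mathbb Z$, family $j$ consists of packets of $1,2,4,\dots,P/2$ steps and one extra packet of one step, for a total of $P$ steps. A packet of at most $K'$ steps is one round. A longer packet is cut into rounds of $K'$ steps.

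**(ii) Splitting.** Draw independent $U_j$, uniform on $\{0,\dots,P-1\}$. The packets in the binary expansion of $U_j$ form $\mathrm{Early}_j$. The remaining packets form $\mathrm{Late}_j$. Within each part, packets are ordered by length.

**(iii) Interleaving.** The interval $I_j=[\,jP+U_j,\ (j+1)P+U_{j+1})$ is filled with $\mathrm{Early}_{j+1}$ followed by $\mathrm{Late}_j$.

This tiles $\mathbb Z$ with rounds. We restrict the tiling to $[0,T)$, where $T=\lceil KR/8\rceil$.

**Lemma 1.** *If $R\ge32\log_2(2K)$, every realization is a $(K,R)$-schedule, and $T\ge P$. The ages in the tiling of $\mathbb Z$ have three properties.*

* **Stationarity.** *The law $\pi$ of $k_t$ does not depend on $t$.*
* **Short memory.** *The ages in the block $[jP,(j+1)P)$ depend only on $U_{j-1},U_j,U_{j+1}$.*
* **Balance.** *For every vector-valued $\psi$ with $\mathbb E_\pi\psi=0$, there is a function $\Psi$ such that, for all $j$,*
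$$\sum_{t=jP}^{(j+1)P-1}\psi(k_t)=\Psi(U_j,U_{j+1})-\Psi(U_{j-1},U_j).$$

#### 3.2.1 Guarantees & Intuition

**Theorem 1.** *Let $R\ge32\log_2(2K)$ and $\tilde R=R/\log_2(2K)$. On the balanced schedule, Algorithm 1 satisfies*
$$\mathbb E\Delta_T\lesssim\frac{LB^2}{KR}+\frac{LB^2+(L\bar G^2B^4)^{1/3}}{\tilde R^{4/3}}+\frac{\sigma B}{\sqrt{MKR}}+\frac{\sqrt{L\varsigma B^3}}{K^{1/4}\tilde R}.$$
*The learning rate is, for a small absolute constant $\epsilon$,*
$$\eta=\min\left\{\frac{\epsilon}{LT},\ \frac{\epsilon^2}{LP^{4/3}T^{2/3}},\ \Big(\frac{B^2}{L\bar G^2P^4T^2}\Big)^{1/3},\ \frac{B\sqrt M}{\sigma T^{3/2}},\ \frac{\sqrt{B/(L\varsigma)}}{P^{3/4}T}\right\}.\tag{7}$$
*On an arbitrary $(K,R)$-schedule with $R\ge8$, the same statement holds with $P$, $\tilde R$, $\varsigma$ replaced by $K$, $R$, $\sqrt K\bar G$.*

For an arbitrary schedule, the last term of the bound becomes $\sqrt{L\bar GB^3}/R$. The next theorem shows that a term of order roughly $1/R$ is unavoidable without randomization.

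**Theorem 2.** *Let $M\ge2$. For every deterministic $(K,R)$-schedule and every $\eta>0$, there is an instance with exact gradients, in dimension at most $2R+3$, on which*
$$\Delta_T\gtrsim\frac{\min\{LB^2,\ G_*B\}}{R\log^2(2R)}.$$
*If $\eta\le1/(LK^2)$, the bound holds at every convex combination of the iterates of all machines.*

The last condition includes the published learning rate, so averaging the outputs does not rescue the published guarantee.

**Theorem 3.** *Let $M\ge2$. For every $(K,R)$-schedule, random or not, and every $\eta>0$, there is an instance with exact gradients on which*
$$\Delta_T\gtrsim \frac{LB^2}{KR\log^2(2KR)}.$$
*If $K\ge64$, there is also a quadratic instance with exact gradients on which*
$$\Delta_T\gtrsim\min\Big\{LB^2,\ \frac{G_*B}{R},\ \frac{(LG_*^2B^4)^{1/3}}{R^{4/3}}\Big\}.$$
*Both bounds hold for every realization of the schedule.*

**Corollary 1.** *Let $L=B=G_*=\sigma=1$, $\varsigma=0$, $M\ge2$ and $R\ge32\log_2(2K)$. Minimize the worst-case expected error of Algorithm 1 over the learning rate and the schedule. Up to factors polylogarithmic in $KR$, the result is*
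$$\frac1R+\frac1{\sqrt{MKR}}\quad\text{over deterministic schedules},$$
$$\frac1{R^{4/3}}+\frac1{KR}+\frac1{\sqrt{MKR}}\quad\text{over random schedules}.$$

**Intuition.** Take $L=B=G_*=1$ and $\sigma=0$, and put $\tau=\eta K^2$. The optimization error is about $1/(\tau R^2)$, and the machines drift about $\tau$ apart in each round. If the drift acts as an arbitrary gradient error, it costs up to $\tau$, and tuning gives $1/R$. If it acts as a fixed change of objective, it costs only $\tau^2$, and tuning gives $R^{-4/3}$.

The drift depends on the age. When the age is predictable, the objective can let the machines roll downhill during a round and have the averaging lift them back. Every round then adds energy to an oscillation, which the weak damping in (5) cannot remove.

Stationarity and short memory make the age unpredictable. Balance prevents the randomness of the schedule from accumulating in the momentum.

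### 3.3 Proof Sketch for Theorem 1

Let $Y_t^i$ be the drift that machine $i$ would accumulate in the current round if its gradients were taken at $w^*$. By stationarity,
$$\Phi(x)=\frac1M\sum_i\mathbb E\,h_i(x+Y_t^i)$$
does not depend on $t$. It is convex, and it approximates $f-f(w^*)$ up to a constant factor and a term quadratic in the drift.

We apply (6) to $\Phi$. The averaged gradient differs from $\nabla\Phi(x_t)$ by sampling noise, a small remainder, and an oscillation driven by the age. On each block of $P$ steps, short memory cancels the first-order effect of this oscillation, and balance controls its second-order effect. What remains can be summed over all blocks.

Appendix C gives the full proof. The lower bounds are proved in Appendices D–F.

## 4 Conclusion

Slow query points do let local steps with plain averaging beat Minibatch-SGD on heterogeneous convex problems. At constant heterogeneity, a polynomial gain requires random communication times, and the best exponent is $4/3$.

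Three questions remain. **(a)** Our lower bounds treat the weights $\alpha_t=t+1$ and a constant $\eta$. Other momentum schedules may behave differently. **(b)** The bounds match for $G_*$ of order $LB$, but the full dependence on $G_*$ is open. **(c)** We do not know whether the $\varsigma$ term of Theorem 1 is necessary when only the variance of the gradients is bounded.

---

Symbols introduced in an appendix are local to that appendix.

## A Explanations Regarding Table 1 and the Published Bound

**Proof of Corollary 1.** Theorem 1 gives both upper bounds. Theorems 2 and 3 give the lower bounds that do not involve $M$. For $K<64$, the term $1/(KR)$ already dominates $R^{-4/3}$ up to a constant.

The remaining term is classical. With unit parameters, every method using $n$ stochastic gradients has worst-case error $\Omega(n^{-1/2})$, already on one-dimensional quadratics with additive Gaussian noise (Nemirovski and Yudin, 1983). ∎

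**Computation of $R_{\min}$.** The inequality $R^{-4/3}\le(MKR)^{-1/2}$ is equivalent to $R\ge(MK)^{3/5}$. Likewise, $(KR)^{-1}\le(MKR)^{-1/2}$ is equivalent to $R\ge M/K$. If only the variance is bounded, the $\varsigma$ term adds $MK^{1/2}$, which is still polynomially smaller in $K$ than $MK$.

**The published bound.** Take $\sigma=0$, $K=R^4$ and constant $L,B,G_*$. Theorem 2 of Dahan and Levy (2024) then asserts $\Delta_T=O(R^{-2})$, which contradicts our Theorem 2.

The error is in the proof of their Lemma 5. The quantity $H_t$ defined there contains a sum of dissimilarity terms over the round up to step $t$. When $H_t$ is summed over the round, each such term occurs up to $K$ times, but it is counted once. Restoring this factor gives a heterogeneity term $\sqrt{LG_*B^3}/R$, as in the last part of our Theorem 1. The periodic method can therefore still beat Minibatch-SGD when $\bar G\ll LB$.

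## B Proof of Lemma 1

**Number of rounds.** A family has $(\log_2K'+1)+(N-1)\le2N$ rounds. Family $j$ lies in $[(j-1)P,(j+2)P)$, so at most $T/P+3$ families meet $[0,T)$. Since $K'>K/2$ and $N\le2\log_2(2K)$, the number of rounds is at most
$$2T/K'+6N\le R/2+4+6N\le R .$$
Also $T\ge4K\log_2(2K)\ge P$.

**Stationarity.** Label the $P$ steps of a family by their packet and their position in it. The label determines the age.

Condition on $U_j$. The time of a given label of family $j$ is a constant plus $U_{j-1}$ if its packet is early, and a constant plus $U_{j+1}$ if it is late. This time is therefore uniform modulo $P$. Increasing $j$ by one translates its law by $P$. Summing over $j$, every time $t$ carries that label with probability $1/P$. Hence $\pi$ is the empirical distribution of ages in one family.

**Short memory.** The block $[jP,(j+1)P)$ lies in $I_{j-1}\cup I_j$. The rounds in these two intervals are determined by $U_{j-1},U_j,U_{j+1}$.

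**Balance.** By the description of $\pi$, the sum of $\psi(k_t)$ over a family is zero. Let $e_j$ be its sum over $\mathrm{Early}_j$, which is a function of $U_j$. The sum over $I_{j-1}$ is then $e_j-e_{j-1}$.

Let $r_j$ be the sum over the part of $I_{j-1}$ before time $jP$. This is a function of $(U_{j-1},U_j)$. The sum over the block is $(e_j-e_{j-1}-r_j)+r_{j+1}$, so we may take $\Psi(U_{j-1},U_j)=e_{j-1}+r_j$. ∎

## C Proof of Theorem 1

**Notation.** For a tuple $X=(x^1,\dots,x^M)$, let $\|X\|^2=\frac1M\sum_i\|x^i\|^2$. We identify a vector with the constant tuple. Put
$$H(X)=\frac1M\sum_ih_i(x^i),\qquad\nabla H(X)=(\nabla h_i(x^i))_i,\qquad u=(\nabla f_i(w^*))_i,$$
and let $\bar\nabla H$ be the mean of the entries of $\nabla H$. The entries of $u$ sum to zero, so $H(x)=f(x)-f(w^*)$. As $H$ is nonnegative and $L$-smooth,
$$\|\nabla H(X)\|^2\le2LH(X),\qquad H(X')\le2H(X)+L\|X'-X\|^2.\tag{8}$$

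Let $X_t$ be the tuple of query points, and let $x_t,w_t,g_t$ be averages over machines. These averages obey (2). Given the schedule and the earlier samples, $g_t$ has mean $\bar\nabla H(X_t)$ and variance at most $\sigma^2/M$.

For the analysis, we let the algorithm follow the tiling through step $T$, which does not change $x_T$. We write $k_t$ for the age in the tiling of $\mathbb Z$, which is the true age when $t\ge P$. We also draw dummy samples at negative times. Until the value of $\epsilon$ is fixed, implicit constants do not depend on it.

**The surrogate objective.** Let $\zeta_t=(\xi_i(w^*;z_t^i))_i$, and define
$$Y_t=-2\eta\sum_{k=1}^{k_t}k\,(u+\zeta_{t-k}),\qquad\Phi(x)=\mathbb EH(x+Y_0),\qquad o_t(x)=\bar\nabla H(x+Y_t)-\nabla\Phi(x).$$
Also put
$$\gamma=\eta P^2\big(G_*+\sigma/\sqrt P\big),\qquad\nu=\eta P^{3/2}\big(\varsigma+\sigma/\sqrt M\big)\le3\gamma .$$
Then $\|Y_t\|_2\lesssim\gamma$, and the same bound holds conditionally on the schedule. The function $\Phi$ is convex and $L$-smooth, and (8) gives
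$$\Phi(w^*)\lesssim L\gamma^2,\qquad f(x)-f(w^*)\lesssim\Phi(x)+L\gamma^2.\tag{9}$$
By stationarity, $\mathbb Eo_t(x)=0$ for each fixed $x$. The map $o_t$ is $2L$-Lipschitz, and $\sup_x\|o_t(x)\|\le L(\|Y_t\|+\|Y_0\|_2)$.

**Scales.** Put $\theta=P\sqrt{\eta L}$, $Q=T/P$ and $\delta=\epsilon/(\theta Q)$. The first two entries of (7) give
$$\eta LT\le\epsilon,\qquad\theta\le\epsilon,\qquad\theta^2\le\delta,\qquad1/Q\le\delta.$$
Define
$$V_0=B+\sqrt{\eta L}\,T\gamma+\epsilon^{-1}\Big(\eta T^2L\nu+\eta T^{3/2}\sigma/\sqrt M\Big),$$
$$V=\max_{0\le t\le T}\max\Big\{V_0,\ \|w_t-w^*\|_2,\ \alpha_t\sqrt{\eta\,\mathbb E\Phi(x_t)}\Big\},\qquad\ell_t=\frac{PV}{\theta\alpha_t}.$$
The number $V$ is finite, and our aim is to show $V\lesssim V_0$. The definitions imply, for $0\le t\le T$,
$$\mathbb E\Phi(x_t)\le L\ell_t^2,\qquad\gamma\le2\ell_t,\qquad\nu+\gamma P/\alpha_t\le3\delta\ell_t,\qquad\eta\alpha_tPL\ell_t=\theta V.\tag{10}$$

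We use two lemmas, proved in Appendices C.1 and C.2.

**Lemma 2.** *For $0\le t\le T$, we have $\|\nabla H(X_t)\|_2\lesssim L\ell_t$ and $\|X_t-x_t-Y_t\|_2\lesssim\delta\ell_t$.*

**Lemma 3.** *For every block $\mathcal J=[jP,(j+1)P)$ contained in $\{0,\dots,T\}$ with $j\ge4$,*
$$-\eta\sum_{s\in\mathcal J}\alpha_s\,\mathbb E\langle o_s(x_s),w_s-w^*\rangle\lesssim\theta\delta V^2.$$

**The main inequality.** Expand $\|w_{s+1}-w^*\|^2$, sum over $s\le t$, and apply (6) with the point $w^*$. This gives
$$\mathbb E\|w_{t+1}-w^*\|^2+2\eta A_t\mathbb E\Phi(x_t)\le B^2+2\eta A_t\Phi(w^*)+\mathrm{(A)}+2\,\mathrm{(B)},$$
where
$$\mathrm{(A)}=\eta^2\sum_{s\le t}\alpha_s^2\,\mathbb E\|g_s\|^2,\qquad\mathrm{(B)}=-\eta\sum_{s\le t}\alpha_s\,\mathbb E\langle\bar\nabla H(X_s)-\nabla\Phi(x_s),w_s-w^*\rangle.$$
By (9), $B^2+2\eta A_t\Phi(w^*)\lesssim V_0^2$.

**Bounding (A).** Lemma 2 gives $\mathrm{(A)}\lesssim\eta LTV^2+\eta^2T^3\sigma^2/M\lesssim\epsilon V^2$.

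**Bounding (B).** By Lemma 2,
$$\|\bar\nabla H(X_s)-\nabla\Phi(x_s)-o_s(x_s)\|_2\lesssim\delta L\ell_s.\tag{11}$$
By (10), this remainder contributes $O(Q\theta\delta V^2)=O(\epsilon V^2)$.

Lemma 3 bounds the contribution of $o_s$ on the complete blocks with $j\ge4$ by the same amount. At most $5P$ steps remain. Each contributes $O(\eta\alpha_sL\gamma V)=O(\theta V^2/P)$. Hence $\mathrm{(B)}\lesssim\epsilon V^2$.

**Final bound.** Since $2A_t\ge\alpha_t^2$, we have shown $V^2\lesssim V_0^2+\epsilon V^2$. For a small enough absolute $\epsilon$, this gives $V\lesssim V_0$. By (9), and since $P\ge K/2$,
$$\mathbb E\Delta_T\lesssim\frac{V_0^2}{\eta T^2}\lesssim\frac{B^2}{\eta T^2}+L\eta^2P^4\bar G^2+L^2\eta^3T^2P^3\varsigma^2+(1+\theta^4Q)\frac{\eta T\sigma^2}M.$$
Here $\theta^4Q\le1$. The last three entries of (7) make every term $O(B^2/(\eta T^2))$. Substituting (7) and using $P/T\lesssim1/\tilde R$ proves the bound.

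**Arbitrary schedules.** Repeat the argument with $P=K$, $Y_t=0$ and $\nu=\gamma$, starting a new round at time $T$. Now $o_t=0$, so Lemma 3 is not needed. The proof of Lemma 2 still applies, because the contributions of $u$, $\zeta$ and $\varsigma$ there are all $O(\gamma)$. The new value of $\nu$ has the effect of replacing $\varsigma$ by $\sqrt K\bar G$. ∎

### C.1 Proof of Lemma 2

Let $\Gamma=\max_{t\le T}\alpha_t\sqrt{2L\,\mathbb EH(X_t)}$. Write the tuple of stochastic gradients at step $s$ as
$$u+\zeta_s+\nabla H(X_s)+\xi'_s .$$
Given the schedule, $\zeta_s$ and $\xi'_s$ are martingale differences. By (1) and (8),
$$\mathbb E\|\xi'_s\|^2\le\varsigma^2+\Gamma^2/\alpha_s^2,\qquad\|\nabla H(X_s)\|_2\le\Gamma/\alpha_s.$$

Let $\Pi$ be the orthogonal projection that subtracts the mean of a tuple. Let $\bar\zeta_s$ be the mean of the entries of $\zeta_s$, and let $t_0$ be the start of the round containing $t$. The machines agree at $t_0$, so (3) gives
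$$X_t-x_t=-\eta\sum_{s=t_0}^{t-1}c_{t,s}\Big[(u+\zeta_s)-\bar\zeta_s+\Pi\xi'_s+\Pi\nabla H(X_s)\Big].$$

We bound the parts using (4) and the orthogonality of martingale differences. For $t\ge P$, the part containing $u+\zeta_s$ differs from $Y_t$ by $O(\gamma P/\alpha_t)$ in $\|\cdot\|_2$. For $t<P$ the same bound holds, since both vectors are $O(\gamma)$. The other three parts are together $O(\nu+\eta P^2\Gamma/\alpha_t)$. Thus
$$\|X_t-x_t-Y_t\|_2\lesssim\gamma P/\alpha_t+\nu+\eta P^2\Gamma/\alpha_t.\tag{12}$$

We have $\gamma P/\alpha_t\le\ell_t/Q\le\ell_t$ and $\nu\lesssim\gamma\lesssim\ell_t$. So (8), (10) and (12) give
$$\sqrt{L\,\mathbb EH(X_t)}\lesssim L\ell_t+\theta^2\Gamma/\alpha_t.$$
The product $\alpha_t\ell_t$ does not depend on $t$, and $\theta\le\epsilon$ is small. Therefore $\Gamma\lesssim L\alpha_t\ell_t$, which proves the first claim.

The last term of (12) is now $O(\theta^2\ell_t)$. Together with (10) and $\theta^2\le\delta$, this proves the second claim. ∎

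### C.2 Proof of Lemma 3

Put $m=(j-2)P$, $\alpha=\alpha_m$, $\ell=\ell_m$ and $\hat x=x_{m-P}$. On $[m-P,m+3P)$, the numbers $\alpha_r$ and $\ell_r$ are within constant factors of $\alpha$ and $\ell$. Call a quantity *negligible* if its absolute value is $O(\theta\delta V^2)$. We repeatedly use $\eta\alpha PL\ell=\theta V$.

Let $\mathcal F$ be generated by $(U_l)_{l\le j-2}$ and the samples before time $m$. By short memory, $x_m$, $w_m$ and $\hat x$ are $\mathcal F$-measurable, while $(k_s,Y_s)_{s\in\mathcal J}$ is independent of $\mathcal F$.

**Movement in the window.** Let $m\le r<m+3P$. By Lemma 2,
$$\|w_r-w_m\|_2\lesssim\theta V+\eta\alpha\sigma\sqrt{P/M}\le\theta V+\alpha\nu/P\lesssim\delta V/\theta.$$
This norm is also at most $2V$. Moreover, $x_t-x_{t-1}=(\alpha_t/A_t)(w_t-x_{t-1})$ has $\|\cdot\|_2$-norm $O(V/\alpha_t)$. Hence
$$\|w_r-w_m\|_2\lesssim\min\{1,\delta/\theta\}V,\qquad\|x_r-\hat x\|_2\lesssim\theta\ell.\tag{13}$$
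The point $\tilde x_r=w_m+(A_m/A_r)(x_m-w_m)$ is $\mathcal F$-measurable, and
$$\|x_r-\tilde x_r\|_2=\Big\|\frac1{A_r}\sum_{t=m+1}^r\alpha_t(w_t-w_m)\Big\|_2\lesssim\frac P\alpha\cdot\frac{\delta V}\theta=\delta\ell.\tag{14}$$

Replacing $\alpha_s$ by $\alpha$ in the statement costs $O(\eta P^2L\gamma V)$, which is negligible by (10). We now split $w_s-w^*=(w_m-w^*)+(w_s-w_m)$.

**The term with $w_m-w^*$.** By (14), replacing $o_s(x_s)$ with $o_s(\tilde x_s)$ has negligible cost. The resulting term has mean zero, because $\mathbb E[o_s(\tilde x_s)\mid\mathcal F]=0$.

**The term with $w_s-w_m$.** Let $\psi(k)$ be the function $x\mapsto\mathbb E[o_0(x)\mid k_0=k]$ evaluated at $x=\hat x$. Then $\psi$ is $\mathcal F$-measurable, $\mathbb E_\pi\psi=0$, and $\|\psi(k)\|\lesssim L\gamma$.

Condition on the schedule and the samples before time $m-P$. For $r\ge m$, the vector $o_r(\hat x)-\psi(k_r)$ is then an average of $M$ independent centered vectors, each of variance $O(L^2\eta^2P^3\sigma^2)$. Its $\|\cdot\|_2$-norm is thus $O(L\nu)$. With (10) and (13), we obtain for $m\le r<m+3P$
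$$\|o_r(x_r)-\psi(k_r)\|_2\lesssim(\theta+\delta)L\ell.\tag{15}$$
Since $(\theta+\delta)\min\{1,\delta/\theta\}\le2\delta$, replacing $o_s(x_s)$ with $\psi(k_s)$ has negligible cost. It remains to bound
$$-\eta\alpha\sum_{s\in\mathcal J}\mathbb E\langle\psi(k_s),w_s-w_m\rangle=\eta^2\alpha\sum_{s\in\mathcal J}\sum_{r=m}^{s-1}\mathbb E\langle\psi(k_s),\alpha_r\bar\nabla H(X_r)\rangle.$$
The equality holds because $\psi(k_s)$ depends only on the schedule and on samples before time $m$.

By (10), (11), (13) and (15),
$$\alpha_r\bar\nabla H(X_r)=\alpha_r\nabla\Phi(\hat x)+\alpha\psi(k_r)+e_r,\qquad\|e_r\|_2\lesssim\alpha(\theta+\delta)L\ell.$$
The errors $e_r$ contribute $O(\theta^2(\theta+\delta)V^2)$, which is negligible. The terms with $\nabla\Phi(\hat x)$ contribute zero, since $\mathbb E[\psi(k_s)\mid\mathcal F]=0$.

For the remaining terms, put $\Sigma_s=\sum_{r=m}^{s-1}\psi(k_r)$. Then $2\langle\psi(k_s),\Sigma_s\rangle\le\|\Sigma_{s+1}\|^2-\|\Sigma_s\|^2$. Use balance, and write $\Psi_l=\Psi(U_{l-1},U_l)$. Summing over the block gives
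$$2\sum_{s\in\mathcal J}\langle\psi(k_s),\Sigma_s\rangle\le\|\Psi_{j+1}-\Psi_{j-2}\|^2-\|\Psi_j-\Psi_{j-2}\|^2.$$
Given $\mathcal F$, the vector $\Psi_{j-2}$ is fixed, while $\Psi_j$ and $\Psi_{j+1}$ have the same law. The right side therefore has mean zero. ∎

## D Symmetric Instances and the Drift Bias

Choose unit vectors $e_1,\dots,e_M\in\mathbb R^2$ with sum zero. Given a convex $L$-smooth function $F(b,y)$ with $y$ scalar, define
$$f_i(b,\mathbf y)=F(b,\langle e_i,\mathbf y\rangle),\qquad \mathbf y\in\mathbb R^2 .$$
We call this the *symmetric instance* of $F$. We run Algorithm 1 on it with exact gradients, starting from $\mathbf y=0$.

By induction, machine $i$ queries a point $(b_t,y_te_i)$, and its $w$-iterate has the same form. Averaging leaves the $b$-parts unchanged and resets both $\mathbf y$-parts to zero. So $b_t$ follows (2) with gradients $\partial_bF(b_t,y_t)$, and (3) gives
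$$y_t=-\eta\sum_{s=t-k_t}^{t-1}c_{t,s}\,\partial_yF(b_s,y_s).\tag{16}$$

**Lemma 4.** *Let $K\ge64$, $\tau=\eta K^2$ and $\eta T^2\ge1/(2L)$. There is a quadratic instance in $\mathbb R^3$ on which every $(K,R)$-schedule with horizon $T$ gives*
$$\Delta_T\gtrsim\min\{L\tau^2,\tau\}\,G_*^2 .$$

*Proof.* Let $\lambda=\min\{L/2,1/(16\tau)\}$ and $\mu=\kappa/(\eta T^2)$, where $\kappa\le1/8$ is a small absolute constant. Since $\eta T^2\ge\max\{1/(2L),\tau/64\}$, we have $\mu\le\lambda$. Use the symmetric instance of
$$F(b,y)=\tfrac\lambda2\big(y-\sqrt{\mu/\lambda}\;b\big)^2-G_*y,$$
started at the origin. The function $F$ is convex and $L$-smooth. Also $f\ge\mu b^2/2$, $f(0)=0$ and $\|\nabla f_i(0)\|=G_*$.

With $q_t=\sqrt{\mu/\lambda}\,b_t$, the dynamics are
$$q_t=\eta\mu\sum_{s<t}c_{t,s}(y_s-q_s),\qquad y_t=\eta\sum_{s=t-k_t}^{t-1}c_{t,s}\big(G_*-\lambda(y_s-q_s)\big).$$
We claim that
$$\eta G_*k_t^2/8\le y_t\le3\tau G_*,\qquad|q_t|\le8\kappa\tau G_*.$$
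Indeed, these bounds at earlier times give $|y_s-q_s|\le4\tau G_*$ and $\lambda|y_s-q_s|\le G_*/4$. Then (4) gives them at time $t$.

At most $R(K/64+1)\le T/4$ steps have age below $K/64$. So at least $T/8$ steps $s\in[T/4,3T/4]$ have $y_s\gtrsim\tau G_*$, and each of these has $c_{T,s}\ge T/16$. Hence $\sum_sc_{T,s}y_s\ge c_0T^2\tau G_*$ for an absolute $c_0>0$ that does not depend on $\kappa$. It follows that
$$q_T\ge\kappa\tau G_*(c_0-16\kappa).$$
Taking $\kappa\le c_0/32$ and using $\Delta_T\ge\lambda q_T^2/2$ finishes the proof. ∎

## E Proof of Theorem 2

Put $G=\min\{G_*,LB\}$, $\tau=\eta K^2$ and $C_1=3\cdot64^2$.

**Large learning rates.** Suppose $\tau>C_1B/G$, so that $\tau>C_1/L$. If $K\ge64$, Lemma 4 gives $\Delta_T\gtrsim\tau G^2\ge GB$.

If $K<64$, then $\eta L\ge3$. Give every machine the function $Lx^2/2$, with $x_0=B$. By (5),
$$(t+3)x_{t+1}=\big(2t+3-2\eta L(t+1)\big)x_t-tx_{t-1}.$$
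The coefficient of $x_t$ has absolute value at least $2t+3$. So $|x_t|$ never decreases, and $\Delta_T\ge LB^2/2$.

From now on, assume $\tau\le C_1B/G$. This includes every $\eta\le1/(LK^2)$. We prescribe a trajectory and then construct a convex function that generates it.

**Parameters.** Let $\kappa$ be a small absolute constant. Implicit constants do not depend on $\kappa$ until the last step. Let $n$ be the least positive integer with $n^2e^{-n}\le\kappa^3/\sqrt R$. Define
$$\lambda=\frac{\kappa G}B,\qquad\theta=\sqrt{\eta\lambda},\qquad\beta=\frac{\kappa\theta}{\sqrt R},\qquad T_0=\frac n\beta,$$
$$K_0=\frac1{\theta\sqrt R},\qquad\rho=\frac B{\kappa\sqrt R},\qquad\mu=\frac1{8\eta T_0^2}=\frac{\kappa^2\lambda}{8n^2R}.$$
Then $\theta K\le\sqrt{C_1\kappa}$ is small, $T_0\ge1/\kappa$, and $1/T_0\le\beta\le\kappa\theta$. Substitution also gives
$$\beta(K+RK_0)\le2\kappa,\qquad\beta=\kappa\theta^2K_0,\qquad\eta GK_0=\theta\rho,\tag{17}$$
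$$\mu B^2\le\kappa^4\lambda\rho^2,\qquad\rho e^{-n}\theta^2T_0^2\le B.\tag{18}$$

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. The trajectory is $z_t=(a_t,v_t,y_t)\in\mathbb R\times\mathbb C^R\times\mathbb R$, where $\mathbb C^R$ is viewed as $\mathbb R^{2R}$.

**The stalled coordinate.** Let $a_t$ follow (2) from $a_0=B$, with gradients
$$\mu a_t+p'_t,\qquad p'_t=-\chi\big(t/(4T_0)\big)\mu a_t.$$
These gradients equal $\mu a_t$ up to time $T_0$ and vanish from time $2T_0$ on. We have $\eta\mu\sum_{s\le2T_0}\alpha_s\le1/2$. By induction, both $a_t$ and its $w$-iterate are nonincreasing and stay in $[B/2,B]$. In particular,
$$d_t:=a_t-a_{t+1}\le2B/(t+1).$$

For $t\le T_0$, equation (5) gives $(t+3)d_t\ge td_{t-1}+\eta\mu B(t+1)$. Induction yields $d_t\ge\eta\mu B(t+1)/5$. Therefore
$$a_s-a_t\gtrsim B(t-s)/T_0\qquad\text{for }0\le s<t\text{ and }T_0/5\le t\le T_0.\tag{19}$$

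**The rotating coordinates.** For $0\le j<R$, let $\theta_j=\theta(1+j/R)$. Define
$$\omega_t=R^{-1/2}\big(e^{\mathrm i\theta_jt}\big)_j,\qquad\Lambda=\operatorname{diag}\big((1-\cos\theta_j)/\eta\big).$$
The eigenvalues of $\Lambda$ lie in $[\lambda/3,2\lambda]$, and $\omega_{t+1}-2\omega_t+\omega_{t-1}=-2\eta\Lambda\omega_t$. Set
$$\bar\rho_t=\rho\exp\!\big(n[\chi(t/(2T_0))-1]\big),\qquad\rho_t=\chi(t/T_0)\,\bar\rho_t,\qquad v_t=\rho_t\omega_t.$$
By (5), this sequence is generated by the gradients $\Lambda v_t+p_t$, where
$$-2\eta p_t=(\rho_{t+1}-2\rho_t+\rho_{t-1})\omega_{t+1}+(\rho_t-\rho_{t-1})(\omega_{t+1}-\omega_{t-1})+\frac{2(v_{t+1}-v_t)+(v_t-v_{t-1})}{t+1}.$$

For $l\le3$, the $l$-th differences of $\rho_t$ are $O(\beta^l\bar\rho_t)$, and those of $\omega_t$ are $O(\theta^l)$. The last fraction vanishes unless $t+1\ge T_0/4$. Consequently,
$$\|p_t\|\lesssim\lambda\bar\rho_t\beta/\theta,\qquad\|p_{t+1}-p_t\|\lesssim\lambda\bar\rho_t\beta,\qquad\|v_{t+1}-v_t\|\lesssim\theta\bar\rho_t.\tag{20}$$

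**The drifting coordinate.** Let $y_t$ follow (16) with gradients $\lambda y_t-G$. Since $\theta K$ is small, (4) and induction give
$$\eta Gk_t^2/12\le y_t\le2\eta Gk_t^2.\tag{21}$$

**Function values.** Call a round *long* if it has at least $K_0$ steps. A round $[t_0,t_1)$ is *completed* at time $t_1$. Put $W_s=\langle p_s,v_{s+1}-v_s\rangle$.

Let $\phi_t$ be the sum of $W_s$ over those $0\le s<t$ that do not belong to a long round completed by time $t$. Thus the work done in a long round is dropped when that round ends. Also let
$$\phi'_t=\sum_{s<t}p'_s(a_{s+1}-a_s),\qquad\varphi_t=\phi_t+\phi'_t .$$

Use the inner product with norm
$$\|z\|_\diamond^2=\mu a^2+\langle v,\Lambda v\rangle+\lambda y^2,$$
and put $\mathbf p_t=(p'_t/\mu,\Lambda^{-1}p_t,0)$. Add one further index $*$, with $z_*=0$, $\mathbf p_*=0$ and $\varphi_*=0$.

**Lemma 5.** *For all $s,t\in\{0,\dots,T-1,*\}$,*
$$\|\mathbf p_t-\mathbf p_s\|_\diamond\lesssim\kappa\|z_t-z_s\|_\diamond,\qquad\big|\varphi_t-\varphi_s-\langle\mathbf p_s,z_t-z_s\rangle_\diamond\big|\lesssim\kappa\|z_t-z_s\|_\diamond^2.$$

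The proof is in Appendix E.1.

**Interpolation.** We use the following result of Taylor et al. (2017, Theorem 4). Suppose that finitely many triples $(z_t,\mathbf g_t,\Psi_t)$ in a Euclidean space satisfy
$$\Psi_t\ge\Psi_s+\langle\mathbf g_s,z_t-z_s\rangle+\tfrac1{2L'}\|\mathbf g_t-\mathbf g_s\|^2\qquad\text{for all }s,t.$$
Then some convex $L'$-smooth function $\Psi$ has value $\Psi_t$ and gradient $\mathbf g_t$ at every $z_t$.

Apply this in the $\diamond$ inner product, with
$$\Psi_t=\tfrac14\|z_t\|_\diamond^2+\varphi_t,\qquad\mathbf g_t=\tfrac12z_t+\mathbf p_t .$$
For small $\kappa$, Lemma 5 gives
$$\Psi_t-\Psi_s-\langle\mathbf g_s,z_t-z_s\rangle_\diamond\ge\tfrac18\|z_t-z_s\|_\diamond^2,\qquad\|\mathbf g_t-\mathbf g_s\|_\diamond\le\|z_t-z_s\|_\diamond .$$
So the condition holds with $L'=4$. The data at the index $*$ imply $\Psi\ge0$.

**The instance.** Set
$$F(z)=\Psi(z)+\tfrac14\|z\|_\diamond^2-Gy .$$
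This function is convex. It is $9\lambda$-smooth in the ordinary norm, and $9\lambda\le L$. Its ordinary gradient at $z_t$ is
$$(\mu a_t+p'_t,\ \Lambda v_t+p_t,\ \lambda y_t-G).$$
By induction, Algorithm 1 on the symmetric instance of $F$, started at $(B,0,0)$, follows the prescribed trajectory.

The terms $-G\langle e_i,\mathbf y\rangle$ cancel in the average. Hence $f\ge\mu a^2/4$ and $f(0)=0$. So the origin is a minimizer at distance $B$ from the start, and $\|\nabla f_i(0)\|=G\le G_*$.

All iterates have $a\ge B/2$, and so do their convex combinations. The error at any such point is at least
$$\frac{\mu B^2}{16}=\frac{\kappa^3GB}{128\,n^2R}.$$
With $\kappa$ fixed, $n\lesssim\log(2R)$, and the theorem follows. ∎

### E.1 Proof of Lemma 5

Given the first inequality, it suffices to prove the second for one ordering of each pair. Let $0\le s<t<T$, and put
$$k=t-s,\qquad m=\min\{1,\theta k\},\qquad r=\sqrt\lambda\,\bar\rho_t .$$
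If $t<T_0/5$, both left sides vanish, so assume $t\ge T_0/5$.

If $\theta k<1$, let $J$ be the total length of the long rounds completed in $(s,t]$. Otherwise let $J=0$. We show that the two left sides are $O(\kappa rm)$ and $O(\kappa r^2(m^2+\theta^2J^2))$, and that
$$\|z_t-z_s\|_\diamond\gtrsim r(m+\theta J).\tag{22}$$

**Upper bounds for the $v$-part.** The sequence $\bar\rho$ is nondecreasing. So (20) gives $\|p_t-p_s\|/\sqrt\lambda\lesssim\kappa rm$, and $|W_l|\lesssim\beta r^2$ for $l\le t$.

The sum defining $\phi_t$ has at most $K+RK_0$ terms, and the same holds for $\phi_s$. By (17), $|\phi_s|+|\phi_t|\lesssim\kappa r^2$. If $\theta k\ge1$, it follows that
$$|\phi_t-\phi_s-\langle p_s,v_t-v_s\rangle|\lesssim\kappa r^2 .$$

If $\theta k<1$, the expression inside the absolute value equals $\sum_{l=s}^{t-1}\langle p_l-p_s,v_{l+1}-v_l\rangle$ minus the $J$ dropped terms $W_l$. By (20), it is
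$$O\big(r^2(\beta\theta k^2+\beta J)\big).$$
Here $\beta\theta k^2\le\kappa m^2$. Either $J=0$ or $J\ge K_0$, so (17) gives $\beta J\le\kappa\theta^2J^2$.

**Upper bounds for the $a$-part.** These terms vanish unless $t>T_0$. In that case $\bar\rho_t=\rho$, and (18) gives $\sqrt\mu B\le\kappa^2r$.

For $s\le l\le t$, the bounds $d_l\le2B/(l+1)$ and $a_l\in[B/2,B]$ give
$$|a_l-a_s|+|p'_l-p'_s|/\mu\lesssim B\min\{1,k/T_0\}\le Bm .$$
Thus $|p'_t-p'_s|/\sqrt\mu\lesssim\kappa rm$. Since $a_l$ is monotone,
$$|\phi'_t-\phi'_s-p'_s(a_t-a_s)|=\Big|\sum_{l=s}^{t-1}(p'_l-p'_s)(a_{l+1}-a_l)\Big|\lesssim\mu B^2m^2\le\kappa r^2m^2.$$

**The term $rm$ in (22).** If $t\le T_0/2$, then $\bar\rho_t=\rho e^{-n}$. By (18) and (19),
$$\mu(a_s-a_t)^2\gtrsim\frac{B^2k^2}{\eta T_0^4}\ge r^2\theta^2k^2 .$$

If $t>T_0/2$, then $\rho_t=\bar\rho_t$. Since $\omega_s$ and $\omega_t$ are unit vectors,
$$\|v_t-v_s\|\ge\tfrac12(\rho_t+\rho_s)\|\omega_t-\omega_s\|.$$
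It therefore suffices to show
$$\|\omega_t-\omega_s\|^2=\frac2R\sum_j\big(1-\cos(\theta_jk)\big)\gtrsim m^2 .$$

For $\theta k<1$, this holds term by term. For $\theta k\ge1$, put $u=\theta k/2\ge1/2$. The ratio $u/R\le\theta K/2$ is small, so
$$\Big|\frac1R\sum_je^{\mathrm i\theta_jk}\Big|=\frac{|\sin u|}{R\sin(u/R)}\le\frac{|\sin u|}{0.99\,u}\le0.97 .$$

**The term $r\theta J$ in (22).** If $J\le20k$, then $\theta J\le20m$, and the previous bound suffices.

Suppose $J>20k$. The rounds counted by $J$ lie in $[s-k_s,t)$, so $k_s\ge J-k\ge J/2$. Some round is completed in $(s,t]$, so $k_t<k<J/20$. By (21) and (17),
$$y_s-y_t\ge\eta GJ^2\Big(\frac1{48}-\frac1{200}\Big)\gtrsim\eta GK_0J=\rho\,\theta J .$$
This proves (22).

**Pairs with the index $*$.** The bounds above give $\|\mathbf p_t\|_\diamond\lesssim\kappa r$ and $|\varphi_t|\lesssim\kappa r^2$ for every $t$. Moreover, $\|z_t\|_\diamond\gtrsim r$. For $t>T_0/2$, this follows from $\|v_t\|=\bar\rho_t$. For $t\le T_0/2$, it follows from $a_t\ge B/2$, (18) and $\theta T_0\ge1$. Both inequalities therefore hold with $s=*$. ∎

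## F Proof of Theorem 3

**First bound.** Apply Theorem 2 to the schedule with $T$ rounds of one step each, with $G_*$ replaced by $LB$. On that schedule, Algorithm 1 is Anytime GD on the average objective $f$. Its error is $\Omega\big(LB^2/(T\log^2(2T))\big)$.

Now give this same $f$ to every machine. The machines always agree, so every schedule with horizon $T$ produces the same output. Since $T\le KR$, the bound follows.

**Second bound.** Give every machine the function $\mu x^2/2$, with $x_0=B$ and $\mu=\min\{L,1/(2\eta T^2)\}$. Since $\eta\mu A_{T-1}\le1/2$, all iterates stay in $[B/2,B]$, and $\Delta_T\ge\mu B^2/8$. If $\mu=L$, we are done.

Otherwise put $\tau=\eta K^2$. This instance has error $\Omega(E_1)$, where $E_1=B^2/(\tau R^2)$. Lemma 4 also applies, and gives an instance with error $\Omega(\min\{E_2,E_3\})$, where $E_2=L\tau^2G_*^2$ and $E_3=\tau G_*^2$. Finally,
$$\max\{E_1,E_2\}\ge E_1^{2/3}E_2^{1/3}=\frac{(LG_*^2B^4)^{1/3}}{R^{4/3}},\qquad\max\{E_1,E_3\}\ge\sqrt{E_1E_3}=\frac{G_*B}R .$$
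One of the two instances therefore has the claimed error. Neither instance, nor the choice between them, depends on the realization of the schedule. ∎
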